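# The Least Number of Simulation Steps for Maximum Likelihood Estimation with Independent Incomplete Data

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine how many simulation steps are needed to compute the maximum likelihood estimate (MLE) from $n$ independent incomplete observations. A simulation step is one exact draw of the whole complete data set from its conditional distribution at a chosen parameter value. An algorithm sees only the complete data score functions of its draws. We assume a compact convex parameter set of fixed dimension $d$, a smooth likelihood with a well separated global maximum, and a moment bound that is uniform over the observations.

If the $j$th iteration uses $m_j$ steps, the best possible worst case error is of order
$$\exp\Big\{-c\prod_j(1+m_j)\Big\}+\Big(n\sum_j m_j\Big)^{-1/2},$$
with different values of $c$ in the upper and lower bounds. Hence $\log_2\log n+O(1)$ steps are necessary and sufficient for precision $n^{-1/2}$, for every fixed $d$. The upper bound comes from a stochastic approximation recursion whose gain is a likelihood ratio, and it does not require concavity. The lower bound covers all adaptive and randomized algorithms of this kind. Algorithms that use only the total complete data score, such as Monte Carlo EM, need more steps in the worst case, by a factor of order at least $d/\log d$ for large $d$.

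AMS subject classification: Primary 62F10; secondary 62L20, 65C05, 65Y20.

Keywords: Incomplete data, Lower bounds, Maximum likelihood, Monte Carlo EM, Stochastic approximation.

## 1 Introduction.

When the E-step of the EM algorithm (Dempster *et al.*, 1977) has no closed form, the MLE is usually computed by simulating the missing data. This is done in the MCEM algorithm (Wei and Tanner, 1990), in Monte Carlo likelihood and Monte Carlo Newton-Raphson (MCNR) methods (Geyer and Thompson, 1992), and in stochastic approximation (SA) algorithms (Gu and Li, 1998; Delyon *et al.*, 1999). Simulation is often the main expense. Gu and Li (1998) therefore compared these methods by the number of simulation steps needed to come within a small multiple of $n^{-1/2}$ of the MLE. Their count was $O(n)$ for SA and $O(n\log n)$ for MCEM and MCNR. It raises two questions. What is the least number of steps with which any algorithm can do the job? How should the steps be divided among the iterations?

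Known facts already show that these counts are generous. The observed and the missing information both grow like $n$, so near the MLE the Monte Carlo error of $m$ steps is of order $(nm)^{-1/2}$ (Wang and Robins, 1998; Nielsen, 2000). Also, Newton's method doubles the number of correct digits at each iteration, which suggests an upper bound of order $\log\log n$. However, the analyses of simulation sizes that we know of, such as Booth and Hobert (1999) and Fort and Moulines (2003), concern particular algorithms. Lower bounds for sampling algorithms exist for a different task, the estimation of a ratio of normalizing constants (Kolmogorov, 2018; Guo *et al.*, 2026).

The closest result in spirit is that of Brent, Winograd and Wolfe (1973), who showed that deterministic root finding from exact values of a function of one variable has order at most two. It does not answer our questions, because a simulation step returns $n$ random functions of the parameter, and the parameter is a vector.

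In this paper we answer both questions, in the worst case over a class of regular problems with independent observations. The attainable precision is governed by the sum of the simulation sizes $m_j$ and by the product of the numbers $1+m_j$. With one step per iteration there is a sharp transition. After $\log_2\log n+C$ steps the computational error can be made $o_P(n^{-1/2})$. After $\log_2\log n-C_\epsilon$ steps, every algorithm still has an error of at least $n^{-\epsilon}$ on some problem. The hard problems are as simple as estimating a mixing proportion.

Section 2 defines the algorithms under comparison. Section 3 presents a reweighted SA algorithm and bounds its error. Section 4 gives the matching lower bound, and shows that for $d\ge3$ the usual algorithms cannot attain it. Section 5 checks the moment condition in two standard models, and Section 6 discusses the limits of the results. The theorems are proved in the appendix.

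## 2 Simulation Algorithms for Incomplete Data

Let $f(x|\psi)$ be the complete data density. The parameter $\psi$ lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. The observed data $y$ are fixed, so probabilities refer to the simulation. Write $p(x|y,\psi)$ for the conditional density and $l(\psi)$ for the observed log-likelihood, and put $\ell=l/n$ and $s=\nabla\ell$. The MLE is $\psi_0$, and $\psi_1\in\Theta$ is a given starting value. Norms of vectors and matrices are Euclidean, and $B(\psi,\delta)$ is a closed ball.

For independent observations, $f(x|\psi)=\prod_{i=1}^n f_i(x_i|\psi)$ and $y_i$ is a function of $x_i$. Let $L_i(\psi)$ be the likelihood of $y_i$, and put
$$s_i=\nabla\log L_i,\qquad S_i(x,\psi)=\nabla_\psi\log f_i(x|\psi),\qquad W_i(x,\psi,\theta)=\frac{f_i(x|\psi)}{f_i(x|\theta)}.$$

Following Gu and Li (1998), a *simulation step at* $\theta$ is one draw $X=(X_1,\dots,X_n)$ from $p(x|y,\theta)$. A *schedule* is a sequence of positive integers $m_1,\dots,m_r$. We write
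$$K=\sum_{j=1}^r m_j,\qquad M=\prod_{j=1}^r(1+m_j).$$

At iteration $j$, an *algorithm* with this schedule chooses a design point $\theta_j\in\Theta$ and performs $m_j$ independent simulation steps there. For each draw it receives the $n$ functions $S_i(X_i,\cdot)$, which also determine the ratios $W_i$. Finally it returns $\hat\psi\in\Theta$. Its choices may depend measurably on everything received so far and on additional random numbers. Arithmetic is not charged. An algorithm that chooses its simulation sizes adaptively, and uses at most $K$ steps, is a special case of the schedule $(1,\dots,1)$.

The algorithm is not given the factor of $f$ that is free of $\psi$. That factor acts only through the sampler. Some restriction of this kind is unavoidable, since otherwise $l$ could be found by numerical integration without any simulation. Kong *et al.* (2003) take the same view of Monte Carlo integration.

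We call an algorithm *pooled* if it uses only the total score $\nabla\log f(X|\cdot)$ of each draw. This notion also makes sense for dependent data. MCEM, MCNR, and SA with Louis's information estimate, as described by Gu and Li (1998), are all pooled.

## 3 Reweighted Stochastic Approximation

### 3.1 A Likelihood Ratio as the Gain

If $X_i$ is drawn at $\theta$, then
$$\mathrm E\,W_i=\rho_i(\psi,\theta):=\frac{L_i(\psi)}{L_i(\theta)},\qquad \mathrm E\,(W_iS_i)=\rho_i(\psi,\theta)\,s_i(\psi). \tag{1}$$
Let $X^1,X^2,\dots$ be independent draws at fixed points $\vartheta_1,\vartheta_2,\dots$. We keep a separate estimate of each function $s_i$. Starting from $T_{i,0}=0$, set
$$T_{i,k}(\psi)=T_{i,k-1}(\psi)+\gamma_k\,W_i(X_i^k,\psi,\vartheta_k)\,\{S_i(X_i^k,\psi)-T_{i,k-1}(\psi)\}. \tag{2}$$
By (1) and independence,
$$\mathrm E\,T_{i,k}(\psi)-s_i(\psi)=-s_i(\psi)\prod_{h=1}^k\{1-\gamma_h\,\rho_i(\psi,\vartheta_h)\}. \tag{3}$$

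Let $\bar T$ be the average over $i$ of the current estimates. Its random error is of order $n^{-1/2}$, so the main difficulty is the bias (3). With a small constant gain, the bias decreases geometrically on all of $\Theta$. With gain one, the $h$th factor is $O(|\psi-\vartheta_h|)$, in any dimension.

Suppose that each design point is a root of the current $\bar T$. Its error is then roughly the product of the errors of the points at which all earlier draws were made. Iteration $j$ therefore multiplies the logarithm of the error by $1+m_j$. This is where $M$ comes from.

### 3.2 The Algorithm for a General Schedule

Let $A\ge2$ be the constant in the assumptions below, and put $r_0=1/(2A^2)$. The positive tuning constants $\gamma_*,t_0,c_0,K_*$ depend only on $\Theta$ and $A$, and are specified in the appendix. Search regions are intersected with $\Theta$. If $K<K_*$, or if a design point falls outside $\Theta$, the algorithm returns $\psi_1$.

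**The Reweighted SA Algorithm:**

a) Let $j_0$ be the first index with $K_0:=m_1+\dots+m_{j_0}\ge K_*$. Make the first $K_0$ draws at $\psi_1$ and apply (2) with gain $\gamma_*$. Let $\check\psi$ maximize
$$\int_0^1\bar T\{\psi_1+t(\psi-\psi_1)\}'(\psi-\psi_1)\,dt \tag{4}$$
over $\psi\in\Theta$, and set $R=B(\check\psi,r_0/2)$.

b) For $j>j_0$ put
$$\alpha_j=\frac{c_0K_0}{2}\prod_{j_0<h<j}(1+m_h),\qquad a_j=\min\{\alpha_j,\tfrac13\log n\},\qquad \delta_j=\frac{e^{-a_j}}{6A}.$$
For $j=j_0+1,\dots,r$, proceed as follows.

- If $j=j_0+1$ or $a_j>a_{j-1}$, minimize $|\bar T|$ over $R$. Round the minimizer to the nearest point $\theta_j$ of a cubic lattice with mesh $\delta_j/\sqrt d$ and an independent uniform shift. Set $R=B(\theta_j,\delta_j)$.
- Otherwise keep $R$ and put $\theta_j=\theta_{j-1}$.
- Make $m_j$ draws at $\theta_j$ and apply (2) with gain one.

c) Let $N=\lfloor K/10\rfloor$. Recompute (2) from the stored draws, with the first $N$ moved to the end. Give the moved draws the gains $\gamma_*t_0/(t_0+t)$, $t=1,\dots,N$, and leave the other gains unchanged. Return a minimizer $\hat\psi$ of the resulting $|\bar T|$ over $R$.

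Remark 1. Part a) locates the global mode, part b) removes the bias, and part c) reduces the variance without further simulation. The rounding limits the dependence of the design on the draws that are reused. We borrow this device from work on reproducible algorithms (Impagliazzo *et al.*, 2022).

Remark 2. For one design point and a constant gain, (2) is a truncated form of the geometric series estimator of a reciprocal (Booth, 2007; Blanchet *et al.*, 2015). Updates of the form (2) also occur in off-policy reinforcement learning (Sutton and Barto, 2018). What we exploit is the factorization (3) over design points that approach the MLE.

Assumption 1. On $\Theta$, the Hessian of $\ell$ is bounded by $A$ and is Lipschitz with constant $A$. Moreover $B(\psi_0,1/A)\subset\Theta$, and $\ell(\psi_0)-\ell(\psi)\ge|\psi-\psi_0|^2/A$ for all $\psi\in\Theta$.

Assumption 2. The observations are independent, and each $f_i(x|\cdot)$ is positive and twice continuously differentiable near $\Theta$. Let $\theta,\psi\in\Theta$ satisfy $\theta=\psi_1$ or $|\theta-\psi|\le1/A$. Then for every $i$, with $X_i$ drawn at $\theta$,
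$$\big\|\{1+W_i(X_i,\psi,\theta)\}\{1+|S_i(X_i,\psi)|^2+|\nabla S_i(X_i,\psi)|\}\big\|\le A .$$
Here and below $\|\cdot\|$ is the $L^{d+1}$ norm.

Assumption 1 allows other local maxima, and $\psi_1$ need not be close to $\psi_0$. Let $\mathcal P_n$ be the class of problems, each consisting of a model and a data set of size $n$, that satisfy both assumptions.

**Theorem 1** *There are $c,C>0$, depending only on $\Theta$ and $A$, such that for every $n$, every schedule, every problem in $\mathcal P_n$ and every $t\ge1$, the reweighted SA algorithm satisfies*
$$\Pr\Big\{|\hat\psi-\psi_0|>C\Big(e^{-cM}+\frac{t}{\sqrt{nK}}\Big)\Big\}\le C\,(t^{-2}+n^{-1/6}).$$

## 4 On the Least Number of Simulation Steps

### 4.1 Precision attainable by any algorithm

Neither term in Theorem 1 can be improved, apart from the constants. Throughout this section we suppose that $A\ge A_0$, where $A_0$ depends only on $\Theta$. This ensures that $\mathcal P_n$ contains the examples used in the proofs.

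**Theorem 2** *For each $\epsilon>0$ there are $c,C,n_0>0$ with the following property. For $n\ge n_0$, every schedule and every algorithm with that schedule, some problem in $\mathcal P_n$ satisfies*
$$\Pr\Big\{|\hat\psi-\psi_0|\ge\max\Big(e^{-CM},\ \frac{c}{\sqrt{nK}}\Big)\Big\}\ge1-\epsilon .$$

We always have $M\le2^K$, with equality when every $m_j$ is one. The two theorems therefore give the following result.

**Corollary 1** *(a) There is a constant $C$ such that the reweighted SA algorithm, with $\lceil\log_2\log n+C\rceil$ iterations of one step each, has error $O_P\{(n\log\log n)^{-1/2}\}$, uniformly over $\mathcal P_n$.*

*(b) For each $\epsilon>0$ there is $C_\epsilon$ such that the following holds for large $n$. Every algorithm with at most $\log_2\log n-C_\epsilon$ steps has error at least $n^{-\epsilon}$, with probability at least $1-\epsilon$, on some problem in $\mathcal P_n$.*

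The theorems also show how the steps should be allocated. Say that a schedule *attains* a precision if some algorithm with that schedule has a smaller error, with probability at least $1/2$, on every problem in $\mathcal P_n$.

**Corollary 2** *There are $c,C>0$ such that the following holds for large $n$ and all $0<\delta\le1$. A schedule attains precision $\delta n^{-1/2}$ if $M\ge C\log n$ and $K\ge C\delta^{-2}$. It does so only if $M\ge c\log n$ and $K\ge c\delta^{-2}$.*

For sufficiency, use $M\ge K$ to write $e^{-cM}\le e^{-cM/2}e^{-cK/2}$ in Theorem 1. For necessity, take $\epsilon=1/4$ in Theorem 2. Table 4.1 lists the consequences for fixed $\delta$, $m$ and $r$.

Table 4.1. Least number of simulation steps for precision $\delta n^{-1/2}$ over $\mathcal P_n$

| Schedule | Least $K$ |
|---|---|
| unrestricted | $\log_2\log n+O(1)$ |
| $m$ steps in each iteration | $\{m/\log(1+m)\}\log\log n+O(1)$ |
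| $r$ iterations | of order $(\log n)^{1/r}$ |

The ratio $m/\log(1+m)$ increases with $m$. Thus one draw per iteration, the choice made by Gu and Li (1998) for the Motorette data, is asymptotically the best fixed choice.

### 4.2 Comparison with SA, MCEM and MCNR

Recursion (2) combines successive draws of the same observation. A pooled algorithm cannot do this, and the next theorem measures the loss. Its upper bound requires only the following consequence of Assumption 2, which can also hold for dependent data.

Assumption 3. For every $\theta\in\Theta$ and $X$ drawn at $\theta$, the vector $g(\theta)=n^{-1}\nabla\log f(X|\theta)$ has mean $s(\theta)$, and $\mathrm E|g(\theta)-s(\theta)|^2\le A/n$.

**Theorem 3** *(a) For each integer $k\ge1$ there is a pooled algorithm with*
$$\Big\{\frac{d+k}{\log(1+k)}+o(1)\Big\}\log\log n$$
*steps whose error is $o_P(n^{-1/2})$, uniformly over the problems satisfying Assumptions 1 and 3.*

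*(b) Let $0<\kappa<d/\log(2d+1)$ and $\epsilon>0$. For large $n$, every pooled algorithm with at most $\kappa\log\log n$ steps has error at least $n^{-\epsilon}$, with probability at least $1-\epsilon$, on some problem in $\mathcal P_n$.*

With $k=\lceil d/\log d\rceil$, both coefficients of $\log\log n$ are asymptotic to $d/\log d$ as $d\to\infty$. The coefficient in Corollary 1 is $1/\log2$, which is less than $d/\log(2d+1)$ once $d\ge3$. For such $d$, no choice of gains or simulation sizes lets a pooled algorithm match the reweighted SA algorithm in the worst case. Part (a) is an adaptation of Shamanskii's method (see Brent, 1973), and is included to show that (b) is nearly sharp.

## 5 Application to Measurement Error and Random Effects Models.

Assumption 1 is a smoothness and identifiability condition on the observed likelihood. We check the assumptions that concern the simulation.

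### 5.1 Logistic Regression with Measurement Error.

Let $y_i$ be a binary response that follows a logistic regression on an unobserved covariate $Z_i$. We observe $v_i=Z_i+\epsilon_i$, where $Z_i$ and $\epsilon_i$ are independent with known nondegenerate normal distributions. The parameter is the vector of regression coefficients. Then
$$|S_i|\le|z|,\qquad|\nabla S_i|\le|z|^2,\qquad W_i\le\exp(|z|\,|\psi-\theta|).$$

The logarithm of the logistic probability is Lipschitz in $z$, uniformly on $\Theta$. Hence, given $(v_i,y_i)$, the vector $Z_i-\mathrm E(Z_i|v_i)$ has density at most $Ce^{-c|z|^2}$. Also $\mathrm E(Z_i|v_i)$ is affine in $v_i$. It follows that Assumption 2 holds, for any $\psi_1$, when the $v_i$ lie in a fixed bounded set. Assumption 3 requires only that $n^{-1}\sum|v_i|^2$ be bounded.

### 5.2 The Logit-Normal Model.

Consider $n$ clusters of bounded size, with bounded covariates, logistic responses and random intercepts $u_i\sim N(0,\sigma^2)$. Let $\psi=(\beta,\sigma)$, with $\sigma$ bounded away from zero. The conditional density of $u_i$ at $\theta$ is at most a constant times the $N(0,\sigma_\theta^2)$ density, and
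$$|S_i|+|\nabla S_i|\le C(1+u_i^2),\qquad W_i\le C\exp\{u_i^2(\sigma_\theta^{-2}-\sigma_\psi^{-2})/2\}.$$
So Assumption 2 holds for large $A$, provided that $\psi_1$ has the largest value of $\sigma$ in $\Theta$.

## 6 Discussion

For regular problems with independent observations, we have found the least number of simulation steps up to an additive constant. The scope of this result is limited in three ways.

First, we count full simulation steps, each made at one parameter value. Mini-batch methods change the parameter within a pass through the data (see, for example, Mendes, 2026), and our lower bounds do not apply to them.

Second, the draws are exact and the moment bound is uniform over the observations. We have not treated Markov chain samplers. For unbounded covariates in Section 5.1 we obtain only the upper bound of Theorem 3(a).

Third, the algorithm is tuned with knowledge of $A$, and it solves deterministic optimization problems in $d$ variables whose cost is not counted. The additive constant depends on $\Theta$ and $A$, and may exceed $\log_2\log n$ at realistic sample sizes. We make no claim about running time.

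## Appendix: Proofs of the Theorems

The letters $c$ and $C$ denote positive constants that do not depend on $n$, the schedule, the algorithm or the problem. Ties between optimizers are broken by a fixed measurable rule.

### A.1 Preliminaries

Let $B_0=B(\psi_0,r_0)$. By Assumption 1, $-\nabla^2\ell\ge(2/A)I$ at $\psi_0$, and so $-\nabla^2\ell\ge I/A$ on $B_0$. Thus $|s(\psi)|\ge|\psi-\psi_0|/A$ on $B_0$. We use two facts about an approximation $\bar T$ of $s$.

(F1) If $|\bar T-s|\le e$ on $\Theta$, then (4) is within $e\operatorname{diam}\Theta$ of $\ell(\psi)-\ell(\psi_1)$. Any point that maximizes (4) to within $e$ is therefore within $C\sqrt e$ of $\psi_0$.

(F2) If $\psi_0\in R\subset B_0$ and $|\bar T-s|\le e$ on $R$, then $|s|\le2e$ at a minimizer of $|\bar T|$ over $R$. That point is therefore within $2Ae$ of $\psi_0$.

For random vectors with $\mathrm E(V|U)=0$, we have
$$\|U+V\|^2\le\|U\|^2+d\,\|V\|^2. \tag{5}$$
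For real variables this is the inequality of Rio (2009, Proposition 2.1), whose constant in $L^q$ is $q-1$. The vector case follows by taking inner products with an independent standard normal vector.

Under Assumption 2, $W_i$ and its first two derivatives in $\psi$ have norm at most $A$ for the stated pairs $(\psi,\theta)$. They are thus uniformly integrable, which justifies (1) and differentiation under expectations. Taking $\theta=\psi$ gives $|s_i|\le A$ and $|\nabla s_i|\le A$. Hence, for the stated pairs,
$$b:=e^{-A\operatorname{diam}\Theta}\le\rho_i\le A,\qquad |1-\rho_i|\le\|1-W_i\|\le A|\psi-\theta|. \tag{6}$$
The last bound follows by integrating $\nabla W_i$ along the segment from $\theta$ to $\psi$.

### A.2 Proof of Theorem 1

We first treat designs that are fixed in advance.

**Lemma 1** *There is $\gamma_*\in(0,1/A]$, depending only on $\Theta$ and $A$, for which the following holds with $t_0=8/(b\gamma_*)$. Run (2) with a fixed design and fixed gains, in one of two situations:*

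*(i) $B=\Theta$, and every draw is made at $\psi_1$ with gain in $(0,\gamma_*]$;*

*(ii) $B=B_0$, and every draw is either made in $B_0\cup\{\psi_1\}$ with gain in $(0,\gamma_*]$, or made in $B_0$ with gain one.*

*Then $\mathrm E\sup_B|\bar T-\mathrm E\bar T|^2\le C/n$. If the last $N\ge1$ gains are $\gamma_*t_0/(t_0+t)$, $t=1,\dots,N$, the bound improves to $C/(nN)$.*

*Proof.* Fix $i$ and $\psi\in B$. Put $D_k=T_{i,k}-s_i$, $x_k=\|D_k\|$ and $z_k=\|\nabla D_k\|$. Omitting the indices of the $k$th draw,
$$D_k=(1-\gamma W)D_{k-1}+\gamma U,\qquad \nabla D_k=(1-\gamma W)\nabla D_{k-1}-\gamma D_{k-1}(\nabla W)'+\gamma\nabla U,$$
where $U=W(S-s_i)$. Both $U$ and $\nabla U$ have mean zero and norm at most $C$. The draw is independent of the function $D_{k-1}$.

Let $\gamma\le1/A$. Split each right side into its conditional mean given the past and a remainder. By (5) and (6),
$$x_k^2\le(1-\gamma b)x_{k-1}^2+C\gamma^2(1+x_{k-1}^2),$$
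$$z_k^2\le\{(1-\gamma b)z_{k-1}+\gamma Ax_{k-1}\}^2+C\gamma^2(1+x_{k-1}^2+z_{k-1}^2).$$
By convexity, the square of the term in braces is at most $(1-\gamma b)z_{k-1}^2+\gamma A^2x_{k-1}^2/b$. Put $v_k=x_k^2+\{b/(4A)\}^2z_k^2$. If $\gamma_*$ is small enough, then for $\gamma\le\gamma_*$,
$$v_k\le(1-\gamma b/4)\,v_{k-1}+C\gamma^2. \tag{7}$$

For a draw with gain one, (6) gives $\|1-W\|\le2Ar_0\le1/2$. Hence
$$x_k^2\le x_{k-1}^2/2+C,\qquad z_k^2\le z_{k-1}^2/2+4A^2x_{k-1}^2+C.$$
Thus $v_k\le3v_{k-1}/4+C$, and (7) holds in this case too.

Since $v_0\le C$, (7) shows that $v_k$ is bounded. At the $t$th of the final $N$ draws, the coefficient in (7) is $1-2/(t_0+t)$. Induction on $t$ then gives $v_k\le C/(t_0+t)$.

The observations are independent. By (5), both $\bar T-\mathrm E\bar T$ and its gradient therefore have squared norm at most $C/n$, or $C/(nN)$, at each point of $B$. The lemma follows from Morrey's inequality for the convex body $B$,
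$$\sup_B|g|^{d+1}\le C\int_B(|g|^{d+1}+|\nabla g|^{d+1}).\qquad\square$$

*Choice of constants.* Put $c_0=b\gamma_*$ and $\alpha=c_0K_0/2$. By enlarging $C$ in the theorem, we may assume that $n$ is large. We may also assume $K\ge K_*$, since otherwise $M\le2^{K_*}$. Take $K_*\ge\max(10,2/c_0)$, so that $a_j\ge1\ge c_0$.

Let $J$ be the set of iterations at which rounding takes place. It is an initial segment of $\{j_0+1,\dots,r\}$. Since $\alpha_{j+1}\ge2\alpha_j$, we have $|J|\le2+\log_2\log n$. For $j\in J$ put
$$\eta_j=2A\big\{A\,2^{-(j-j_0-1)}e^{-\alpha-a_j}+n^{-2/5}\big\}.$$
Then
$$\eta_j/\delta_j\le12A^2\big\{A\,2^{-(j-j_0-1)}e^{-\alpha}+n^{-1/15}\big\}.$$
For $K_*$ and $n$ large, it follows that
$$\eta_j\le\delta_j/2,\qquad\delta_j\le r_0/2,\qquad\sum_{j\in J}\eta_j/\delta_j\le C.$$

*There are few admissible designs.* Given the lattice shifts, call a design *admissible* if, for every $j\in J$, the point $\theta_j$ is the rounding of some point of $B(\psi_0,\eta_j)$. The other design points are set as in the algorithm. An interval of length $2\eta$ meets, on average, $1+2\eta/h$ cells of a randomly shifted grid with mesh $h$. The shifts are independent, so the expected number of admissible designs is at most
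$$\prod_{j\in J}(1+2\sqrt d\,\eta_j/\delta_j)^d\le C. \tag{8}$$

In an admissible design, $|\theta_j-\psi_0|\le\delta_j$ for all $j>j_0$. Hence $\psi_0\in B(\theta_j,\delta_j)\subset B_0$. For $\psi$ in this ball and $j_0<h\le j$, we have $|\psi-\theta_h|\le3\delta_h$. By (6),
$$|1-\rho_i(\psi,\theta_h)|\le e^{-a_h}/2. \tag{9}$$

Given the shifts, generate in advance an independent batch of draws for each iteration and each of its finitely many possible design points. The actual run reads from these batches. So does the run with any fixed admissible design, and Lemma 1 applies to that run. Let $\mathcal G$ be the event that, for every admissible design:

- $\sup_\Theta|\bar T-\mathrm E\bar T|\le n^{-2/5}$ at the end of part a);
- $\sup_{B_0}|\bar T-\mathrm E\bar T|\le n^{-2/5}$ before each iteration in $J$;
- $\sup_{B_0}|\bar T-\mathrm E\bar T|\le t(nK)^{-1/2}$ after part c).

The expectations here are for the fixed design. By Lemma 1, Markov's inequality, (8) and $N\ge K/20$,
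$$\Pr(\mathcal G^c)\le C\{(1+|J|)n^{-1/5}+t^{-2}\}\le C(n^{-1/6}+t^{-2}).$$

*On $\mathcal G$ the actual design is admissible.* Assign the weight $c_0$ to each draw of part a), and the weight $a_j$ to each draw of iteration $j>j_0$. A draw of part a) contributes a factor at most $e^{-c_0}$ to (3). So at the end of part a),
$$\sup_\Theta|\bar T-s|\le Ae^{-c_0K_0}+n^{-2/5}.$$
For $K_*$ and $n$ large, (F1) gives $|\check\psi-\psi_0|\le r_0/2$. Thus $\psi_0\in R\subset B_0$.

Let $j\in J$, and suppose that the design before iteration $j$ agrees with an admissible one. Then $a_h=\alpha_h$ for $j_0<h<j$. The draws made so far have total weight
$$c_0K_0+\sum_{j_0<h<j}m_h\alpha_h=\alpha+\alpha_j. \tag{10}$$
By (3) and (9), the bias on the current $R$ is at most $A\,2^{-(j-j_0-1)}e^{-\alpha-\alpha_j}$. By (F2), the point to be rounded lies in $B(\psi_0,\eta_j)$. This completes the induction.

*The final estimate.* Let $w$ be the total weight of all $K$ draws. The weights are nondecreasing in time, so the draws that are not moved in part c) carry weight at least $0.9w$. The moved draws contribute factors in $[0,1]$ to (3). By (F2), on $\mathcal G$,
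$$|\hat\psi-\psi_0|\le2A\{Ae^{-0.9w}+t(nK)^{-1/2}\}.$$

Suppose that $a_j<\frac13\log n$ for all $j_0<j\le r$. Then (10) also holds for $j=r+1$. Since $\prod_{h\le j_0}(1+m_h)\le2^{K_*+1}K_0$, we obtain $w\ge\alpha_{r+1}\ge cM$.

Otherwise, let $j$ be the first index with $a_j=\frac13\log n$. Then $j\in J$, and (10) gives $w\ge\alpha_j+a_j\ge\frac23\log n$. Also $w\ge c_0K$. Hence $0.9w\ge\frac12\log n+0.15c_0K$, and so $e^{-0.9w}\le C(nK)^{-1/2}$. The theorem follows in both cases. $\square$

### A.3 Proof of Theorem 2

In both lower bounds we translate and rescale the parameter so that $B(0,2\varrho)\subset\Theta\subset B(0,1/2)$, where $0<\varrho\le1/4$. This affects only the constants.

**Lemma 2** *Let $\xi$ be a standard normal vector. An observer, who may use independent random numbers, successively chooses finitely many linear functionals and learns their values at $\xi$. The observer then chooses an affine function $\Lambda$, and a vector $v\ne0$ at which all those functionals vanish. For $t>0$,*
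$$\Pr\big\{|\Lambda(\xi)|<t\,|\Lambda(v)-\Lambda(0)|/|v|\big\}\le t.$$

*Proof.* By induction on the number of functionals, the conditional law of $\xi$ is normal with identity covariance on the affine subspace consistent with the observed values. That subspace contains the direction $v$. So $\Lambda(\xi)$ is conditionally normal, with standard deviation at least $|\Lambda(v)-\Lambda(0)|/|v|$. The standard normal density is less than $1/2$. $\square$

*The problems.* Let $d=1$. Consider a mixture of two densities $g_z$, $z=\pm1$, with weights $(1+z\psi)/2$. The labels $z_i$ are missing. Put
$$u_i=\frac{g_1(y_i)-g_{-1}(y_i)}{g_1(y_i)+g_{-1}(y_i)}.$$
For given distinct $y_i$, every $u\in(-1,1)^n$ arises from a suitable choice of the two densities. We have
$$s_i(\psi)=\frac{u_i}{1+\psi u_i},\qquad S_i(z,\psi)=\frac z{1+z\psi},\qquad p(z|u_i,\theta)=\frac{(1+z\theta)(1+zu_i)}{2(1+\theta u_i)}. \tag{11}$$
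An algorithm thus receives exactly the simulated labels.

On $[-1/2,1/2]$, all quantities in Assumption 2 and the first three derivatives of $\ell$ are bounded, and
$$\tfrac49\,n^{-1}\sum u_i^2\le-s'\le4.$$
So the problem lies in $\mathcal P_n$, for $A\ge A_0$, whenever $n^{-1}\sum u_i^2\ge1/5$ and $s$ has a root in $[-\varrho,\varrho]$.

For $d>1$, add to each observation $d-1$ normal variables with unit variance, all observed to be zero, whose means are the other coordinates of $\psi$. These variables carry no information about $u$. It therefore suffices to treat the first coordinate, with design points and output in $[-1/2,1/2]$.

*Step 1: the bound $c(nK)^{-1/2}$.* Let $k_0=\lceil2/\epsilon\rceil$ and $h=c_1(nK)^{-1/2}$. Consider the problems
$$u_i=(-1)^i/2+kh,\qquad k=0,\dots,k_0.$$
They lie in $\mathcal P_n$ for large $n$. Since $\partial s_i/\partial u_i\ge4/9$ and $|s'|\le4$, their MLEs are at least $h/9$ apart.

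For these problems the probabilities in (11) are Lipschitz in $u_i$ and bounded away from zero. By the chain rule, the Kullback-Leibler divergence between the laws of the whole run under problems $k$ and $0$ is at most $CnK(k_0h)^2=Ck_0^2c_1^2$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $\epsilon/2$.

For $k=1,\dots,k_0$, consider the event that $\hat\psi$ is at distance less than $h/18$ from the $k$th MLE. These events are disjoint, so one of them has probability at most $\epsilon/2$ under problem $0$. It has probability at most $\epsilon$ under its own problem.

*Step 2: reduction to interpolation.* Now let the $u_i$ be independent with distribution $G$, and put
$$s_G(\psi)=\int\frac{u}{1+\psi u}\,dG(u).$$
Let $\vartheta_1,\dots,\vartheta_k$ be the points used in the first $k$ steps, with repetitions. Given the random numbers of the algorithm, a record of labels $(z_{ih})$ determines these points, and has probability
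$$\prod_{i=1}^n\int\prod_{h=1}^kp(z_{ih}|u,\vartheta_h)\,dG(u). \tag{12}$$

Each integrand is a polynomial in $u$ of degree at most $k$, divided by $\prod_{h\le k}(1+\vartheta_hu)$. This space of rational functions has the basis
$$q_j(u)=u^j\Big/\prod_{h\le j}(1+\vartheta_hu),\qquad j=0,\dots,k,$$
because $q_j$ has a zero of order exactly $j$ at the origin. For $j\ge1$, the divided difference of $s_G$ at $\vartheta_1,\dots,\vartheta_j$ equals $(-1)^{j-1}\int q_j\,dG$.

Hence (12) depends on $G$ only through the values of $s_G$ at the points $\vartheta_h$, together with derivatives according to their multiplicities. An observer who learns just these numbers can generate each new set of labels with the correct conditional probabilities. That observer can run the algorithm, and the output has the correct distribution.

*Step 3: a prior distribution for $G$.* Let $\nu$ be the law of $\cos t$, with $t$ uniform on $(0,\pi)$. For a small $\tau>0$ and independent standard normal $\xi_k$, put
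$$dG=\Big\{1+\tau\sum_{k=1}^{K+1}2^{-k}\xi_k\cos(k\arccos u)\Big\}d\nu .$$
The event $\Omega=\{\tau\sum2^{-k}|\xi_k|\le\varrho/5\}$ has probability at least $1/2$ when $\tau\le\varrho/10$. On $\Omega$, $G$ is a probability measure, and
$$\int u^2dG\ge0.475,\qquad 1/5\le-s_G'\le4,\qquad|s_G(0)|\le\varrho/10.$$
So $s_G$ has a unique root $\psi_*$, and $|\psi_*|\le\varrho/2$. Off $\Omega$, the observer of Step 2 uses fair coins whenever the computed probabilities are invalid.

Define $w=w(\psi)\in(-1,1)$ by $\psi=-2w/(1+w^2)$. The Poisson kernel expansion
$$\frac1{1+\psi\cos t}=\frac{1+w^2}{1-w^2}\Big(1+2\sum_{k\ge1}w^k\cos kt\Big)$$
gives
$$s_G(\psi)=s_\nu(\psi)+\frac{(1+w^2)^2}{2(1-w^2)}\;\tau\sum_{k=1}^{K+1}2^{-k}\xi_kw^{k-1}. \tag{13}$$

Put $\theta_{r+1}=\hat\psi$. For $j\le r+1$, let $K'=\sum_{h<j}m_h$, and define $v$ by
$$\tau\sum_k2^{-k}v_kw^{k-1}=\prod_{h<j}\{w-w(\theta_h)\}^{m_h}.$$
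Adding a multiple of $v$ to $\xi$ changes nothing that the observer has learned before choosing $\theta_j$. The absolute values of the coefficients on the right sum to at most $2^{K'}$, so $|v|\le2\cdot4^{K'}/\tau$. The fraction in (13) is at least $1/2$, and $|w(\psi)-w(\theta)|\ge|\psi-\theta|/2$.

Apply Lemma 2 to $s_G(\theta_j)$, with $t=\tau2^{-j}$. With probability at least $1-\tau$,
$$|s_G(\theta_j)|\ge\frac{\tau^2}{4}\,2^{-j}\prod_{h<j}\Big(\frac{|\theta_j-\theta_h|}8\Big)^{m_h}\qquad\text{for all }j\le r+1. \tag{14}$$

*Step 4: the bound $e^{-CM}$.* Suppose that $\Omega$ and (14) hold, and put $e_j=|\theta_j-\psi_*|\le1$. We claim that
$$e_j\ge\frac{\tau^2}{32}\prod_{h<j}\Big(\frac{e_h}{32}\Big)^{m_h}.$$
This is clear if $e_j\ge e_h/2$ for some $h<j$. Otherwise $|\theta_j-\theta_h|\ge e_h/2$ for all $h<j$. The claim then follows from (14), the bound $|s_G(\theta_j)|\le4e_j$, and $K'\ge j-1$.

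Thus $b_j=\log(32/e_j)$ satisfies $b_j\le C_1+\sum_{h<j}m_hb_h$, where $C_1=\log(1024/\tau^2)$. By induction, $b_j\le C_1\prod_{h<j}(1+m_h)$. Conditionally on $\Omega$, we therefore have $|\hat\psi-\psi_*|\ge e^{-C_1M}$ with probability at least $1-2\tau$. By Step 2, the same is true when the algorithm is run on data $u_i$ drawn from $G$.

By Chebyshev's inequality, with probability $1-O(n^{-1/3})$ uniformly on $\Omega$, such data satisfy
$$n^{-1}\sum u_i^2\ge0.45,\qquad|s(\psi_*)|\le n^{-1/3}.$$
For large $n$ the problem then lies in $\mathcal P_n$, and $|\psi_0-\psi_*|\le5n^{-1/3}$. Take $\tau\le\epsilon/4$.

If $e^{-C_1M}\ge10n^{-1/3}$, averaging over the data shows that some problem in $\mathcal P_n$ has error at least $e^{-C_1M}/2\ge e^{-3C_1M}$, with probability at least $1-\epsilon$. We use this problem or that of Step 1, whichever gives the larger bound.

If $e^{-C_1M}<10n^{-1/3}$, then $e^{-3C_1M}\le100n^{-2/3}e^{-K}$. For large $n$ this is below the bound of Step 1. The theorem follows with $C=3C_1$. $\square$

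### A.4 Proof of Theorem 3

*Part (a).* The algorithm below uses $O(\log\log n)$ steps. By Assumption 3, with probability tending to one, every step has $|g-s|\le n^{-2/5}$. We work on this event.

First simulate once at each point of a fixed fine net of $\Theta$, and approximate $s$ by the value of $g$ at the nearest net point. By (F1), this yields a point within any prescribed constant distance $\delta_0$ of $\psi_0$.

Suppose that $|x-\psi_0|\le\delta$, where $n^{-1/5}\le\delta\le\delta_0$. Simulate at $x$, and at the $d$ points obtained by adding $\delta$ to one coordinate. The difference quotients form a matrix $\hat H$ with
$$|\hat H-\nabla^2\ell(\psi_0)|\le C(\delta+n^{-2/5}/\delta)\le C\delta.$$
For small $\delta_0$, the update $x\mapsto x-\hat H^{-1}g(x)$ turns an error $e\le\delta$ into an error of at most $C\delta e+Cn^{-2/5}$.

A cycle of $k$ such updates with the same $\hat H$ costs $d+k$ steps in all. It leaves an error of at most $(C\delta)^k\delta+Cn^{-2/5}$. So for large $n$ we may replace $\delta$ by $\max\{(C_2\delta)^k\delta,\,n^{-1/5}\}$, for a suitable constant $C_2$. Take $\delta_0<1/C_2$. Then $\delta=n^{-1/5}$ after $\log\log n/\log(1+k)+O(1)$ cycles.

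One more cycle leaves an error of $O(n^{-2/5})$. Make a last update, with $g$ averaged over $m=\lceil(\log\log n)^{1/2}\rceil$ new steps. The final error is $O(n^{-3/5})+O_P\{(nm)^{-1/2}\}$, which proves (a).

*Part (b).* We may assume that the algorithm uses exactly $K=\lfloor\kappa\log\log n\rfloor$ steps. Put $J=\lceil(K+1)/d\rceil$.

*Step 1: the problems.* Let $\phi_v$ be the $N(0,vI)$ density. For a multi-index $\alpha$, let $\mathrm{He}_\alpha$ be the Hermite polynomial satisfying $\int e^{\psi'z}\mathrm{He}_\alpha(z)\phi_1(z)\,dz=\psi^\alpha e^{|\psi|^2/2}$. With independent standard normal $\xi_\alpha$ and $c_\alpha=\tau2^{-|\alpha|}/\sqrt{\alpha!}$, put
$$h_0=\phi_2+\phi_1\sum_{|\alpha|\le2J}c_\alpha\xi_\alpha\mathrm{He}_\alpha,\qquad h=h_0*\phi_1,$$
$$F(\psi)=\int h(z)e^{\psi'z-2|\psi|^2}dz=e^{-|\psi|^2/2}+e^{-|\psi|^2}\sum_{|\alpha|\le2J}c_\alpha\xi_\alpha\psi^\alpha .$$

The event $\Omega=\{\sum2^{-|\alpha|}|\xi_\alpha|\le2^{d+1}\}$ has probability at least $1/2$. Cramér's inequality states that $|\mathrm{He}_\alpha(z)|\le C\sqrt{\alpha!}\,e^{|z|^2/4}$. Also, on $\Omega$, the polynomial in $F$ and its first three derivatives are $O(\tau)$ on $B(0,1/2)$. We can therefore fix $\tau$, independently of $n$, so that on $\Omega$:

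- $1/2\le h_0/\phi_2\le3/2$;
- $F\ge1/2$ and $I/2\le-\nabla^2F\le2I$ on $\Theta$, and the third derivatives of $F$ are bounded there;
- the maximizer $\psi_0$ of $F$ over $\Theta$ satisfies $|\psi_0|\le\varrho$.

For $\xi\in\Omega$, take $Z_i\sim N(4\psi,4I)$. Let $y_i$ be $Z_i$ plus an independent error with density proportional to $h(-\cdot)/\phi_4$, and let every observed $y_i$ be zero. Then $f_i(z|\psi)\propto h(z)e^{\psi'z-2|\psi|^2}$, $L_i\propto F$ and $S_i=z-4\psi$. The conditional density at $\theta$ is at most three times that of $N(3\theta,3I)$. So these problems lie in $\mathcal P_n$ for $A\ge A_0$.

A pooled algorithm receives only the mean $\bar Z$ of each draw. Its expectation is $\mu(\theta)=4\theta+\nabla F(\theta)/F(\theta)$.

*Step 2: removing the information in the noise.* A draw of $Z_i$ at $\theta$ is the sum of two independent vectors. One is $N(\theta,I)$, and the other has density proportional to $h_0(z)e^{\theta'z}$. Hence $\sqrt n\{\bar Z-\mu(\theta)\}$ is a standard normal vector plus an independent vector $U$, and $\|U\|\le C$ by (5). Since $1+|v|\le(1+|U|)(1+|v-U|)$, its density satisfies
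$$\mathrm E\,\phi_1(v-U)\le C(1+|v|)^{-d-1}.$$

Consider a modified experiment in which $\bar Z$ is replaced by $\mu(\theta)+n^{-1/2}V$. Here the vectors $V$ are independent, with density proportional to $(1+|v|)^{-d-1}$. For $\xi\in\Omega$, the true probability of any event concerning the run is at most $C^K$ times its modified probability. An observer who learns $F$ and $\nabla F$ at the design points can run the modified experiment. If $F(\theta)=0$, which can happen only off $\Omega$, the observer sets $\mu(\theta)=0$.

*Step 3: an anticoncentration bound.* List the $K$ design points followed by $\hat\psi$, and repeat $\hat\psi$ to fill $J$ blocks of $d$ points. When the $t$th point of block $j$ is chosen, the observer selects an affine subspace $E_{jt}$ of dimension $t-1$ that contains this point and, if $t>1$, contains $E_{j,t-1}$. Thus $H_j=E_{jd}$ is a hyperplane containing block $j$.

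The observer first learns $F$ on $E_{jt}$, which amounts to finitely many linear functionals of $\xi$. The observer then finds a maximizer $x$ of $F$ on $E_{jt}\cap\Theta$. Only after that is $\nabla F$ learned at the new point.

At the moment when $x$ is found, consider the polynomial
$$P=\lambda_1\lambda_2\prod_{i<j}\operatorname{dist}(\cdot,H_i)^2 .$$
Here $\lambda_1$ is affine, has unit gradient, and vanishes on $E_{jt}$. For $t>1$, $\lambda_2$ is affine, has unit gradient, vanishes on $E_{j,t-1}$, and satisfies $\lambda_2(x)=\operatorname{dist}(x,E_{j,t-1})$. For $t=1$ we take $\lambda_2=1$, and read every distance to $E_{j0}$ as one.

The polynomial $P$ vanishes on all subspaces selected so far, and its gradient vanishes at all earlier points. So adding a multiple of $e^{-|\psi|^2}P$ to $F$ changes nothing that has been learned. The degree of $P$ is at most $2J$, and the absolute values of its coefficients sum to at most $(1+\sqrt d)^{2J}$. The corresponding direction $v$ of $\xi$ therefore satisfies $|v|\le e^{CK^2}$.

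Apply Lemma 2 to the derivative of $F$ at $x$ in the direction $\nabla\lambda_1$. Outside an event of modified probability at most $(K+d)e^{-K^2}$, for all $j$ and $t$,
$$|\nabla F(x)|\ge e^{-CK^2}\operatorname{dist}(x,E_{j,t-1})\prod_{i<j}\operatorname{dist}(x,H_i)^2. \tag{15}$$

*Step 4: the recursion.* Suppose that $\Omega$ and (15) hold. Put $\Delta_{jt}=\operatorname{dist}(\psi_0,E_{jt})\le1$ and $\omega_j=\prod_{i<j}\Delta_{id}^2$. We claim that
$$\Delta_{jt}\ge e^{-C_3K^2}\,\omega_j\,\Delta_{j,t-1} \tag{16}$$
for a constant $C_3$.

We may assume that $\Delta_{jt}\le\varrho\,\omega_j\Delta_{j,t-1}$, since otherwise (16) is immediate. The projection of $\psi_0$ on $E_{jt}$ then lies in $\Theta$. The bounds on $\nabla^2F$ give
$$F(\psi_0)-\Delta_{jt}^2\le F(x)\le F(\psi_0)-|x-\psi_0|^2/4.$$
So $|x-\psi_0|\le2\Delta_{jt}$ and $|\nabla F(x)|\le4\Delta_{jt}$. Since $\varrho\le1/4$, each distance in (15) is at least half the corresponding distance from $\psi_0$. This proves (16).

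By (16), $b_j=-\log\Delta_{jd}$ satisfies $b_j\le d\,(C_3K^2+2\sum_{i<j}b_i)$. Hence $b_J\le dC_3K^2(2d+1)^{J-1}$. Since $\hat\psi\in H_J$, $J-1\le K/d$ and $\kappa\log(2d+1)<d$,
$$|\hat\psi-\psi_0|\ge\exp\{-dC_3K^2(2d+1)^{K/d}\}=n^{-o(1)}.$$

By Step 2, for large $n$, the true probability that $\Omega$ holds and the error is less than $n^{-\epsilon}$ is at most $C^K(K+d)e^{-K^2}$. This tends to zero. As $\Pr(\Omega)\ge1/2$, some $\xi\in\Omega$ gives the required problem. $\square$
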